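# Limits of the Patch Reduction from Multi-Target Detection to Multi-Reference Alignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In multi-target detection (MTD), a signal is estimated from one large measurement that contains many unlocated copies of it and Gaussian noise of variance $\sigma^2$. Abraham, Balanov, Bendory and Esteve-Yagüe bound the sample complexity of MTD by that of an induced multi-reference alignment model, whose observations are independent patches. We study how much this reduction can lose when the placement of the copies is stationary, non-overlapping and of known law. In one dimension, the third moment of a signal-length patch determines every signal up to translation as soon as the spacing between copies takes three values. This proves their conjecture that the induced model with geometric gaps has sample complexity $\omega(\sigma^6)$. Two spacings do not always suffice, but patches three times as long suffice for every almost surely non-periodic placement. In two dimensions, no patch size gives such a guarantee. For every $W$ we construct a finitely dependent placement with full support under which independent $W\times W$ patches need $\omega(\sigma^8)$ samples to separate two fixed $6\times6$ images, while $\omega(\sigma^6)$ pixels of the uncut measurement recover any image. In a second example, without full support, two $3\times 3$ images have identical $3\times3$ patch laws because an Euler characteristic vanishes.

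## 1. Introduction

### 1.1. Problem formulation

Let $d\in\{1,2\}$ and $L\ge2$, and write $B_W=\{0,\dots,W-1\}^d$. A signal is an array $X\in\mathbb R^{B_L}$, extended by zero to $\mathbb Z^d$. Copies of $X$ are placed at the points of a random set $\Omega\subset\mathbb Z^d$, and we observe

$$
Z=Y_X+\varepsilon,\qquad Y_X[s]=\sum_{t\in\Omega}X[s-t], \tag{1}
$$

on a large box. The entries of $\varepsilon$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of $\Omega$. The task is to estimate $X$ as $\sigma\to\infty$. The model was introduced in [7] as an abstraction of cryo-electron microscopy of molecules that are too small to be located.

### 1.2. The patch reduction

Abraham, Balanov, Bendory and Esteve-Yagüe [1] divide $Z$ into patches of side $L$. They compare these dependent patches with the *induced multi-reference alignment (MRA) model*, in which patches are drawn independently from their stationary law. Under exponential mixing, they show that estimation rates transfer from the induced model to MTD, up to logarithmic factors. This leaves two questions.

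1. How hard is the induced model? For one-dimensional placements with geometric gaps, [1, Conjecture 7.1] predicts that a generic signal is determined by three moments and not by two.
2. Can the reduction be reversed, or can the induced model be strictly harder than MTD?

### 1.3. Main assumptions and relation to prior work

Throughout, $\Omega$ is stationary, the copies do not overlap, and both $\sigma$ and the law of $\Omega$ are known.

Recovery from third-order statistics is established for well-separated copies [3, 5, 7, 13]. There, the local statistics of the measurement are proportional to those of the signal. When copies may touch, neighbors contribute cross terms. Lan, Bendory, Boumal and Singer [11] computed these terms in one dimension, and Kreymer and Bendory [10] did so in two dimensions. Both works invert the resulting equations numerically. Our identity (2) below is a compact form of their formulas, and our contribution concerns its invertibility. To our knowledge, neither question above has been answered.

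We use several known ideas:

- moment matching governs sample complexity at high noise [2, 4, 6];
- a finitely supported signal is determined by its triple correlation [18];
- third cumulants can be used for deconvolution [12];
- finitely dependent placements can be built by Matérn thinning [14].

Distinct *periodic* patterns with equal low-order correlations are classical [9]. Our examples differ in that the placement is mixing and the ambiguity disappears in the uncut measurement.

### 1.4. Main contributions

1. *Three spacings suffice in one dimension.* If the spacing takes three values, or one value of at least $2L-1$, then the third moment of a length-$L$ patch determines every signal up to translation (Theorem 3.1). The conjecture of [1] follows for all $L\geq 2$ and all densities (Corollary 3.2).
2. *The number three is sharp.* For $L\ge4$ and spacings $L$ and $L+1$, two different signals have the same patch law (Theorem 3.3). Patches of length $3L$ remove the ambiguity for every almost surely non-periodic placement (Theorem 3.1).
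3. *Enlarging the patches does not help uniformly in two dimensions.* For every patch size there is a finitely dependent placement with full support for which the induced model needs $\omega(\sigma^8)$ samples, while $\omega(\sigma^6)$ suffice for MTD (Theorem 4.2). Without full support, the induced model of [1] can be non-identifiable (Theorem 4.1).

The counterexamples satisfy the mixing hypothesis of [1], so that hypothesis does not imply a converse to the reduction. They do not contradict the theorems of [1]. They use special signals, and placements other than the geometric and hard-core ones. Proposition 4.3 shows that three moments still suffice for generic images, and for all images in the hard-core model at small activity.

### 1.5. Work structure

Section 2 sets up the moment framework. Sections 3 and 4 state the results in one and two dimensions, and Section 5 discusses what remains open. The proofs are in Appendix A.

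## 2. Preliminaries

### 2.1. Placements and the induced model

Distances are measured in $\|\cdot\|_\infty$. A subset of $\mathbb Z^d$ is *admissible* if its points are pairwise at distance at least $L$.

**Definition 2.1** (Placement). A *placement* is a stationary random admissible set $\Omega$ with $\rho=\mathbb P(0\in\Omega)>0$. We call it

- *short-range* if $\sum_t|\operatorname{Cov}(\mathbf 1_E,\mathbf 1_{E'+t})|<\infty$ for all events $E,E'$ that depend on finitely many sites;
- *finitely dependent* if its restrictions to any two sets that are farther apart than a fixed distance are independent;
- of *full support* if, in every finite box, each admissible subset is the restriction of $\Omega$ with positive probability.

A finitely dependent placement is short-range. It also satisfies the exponential mixing condition of [1, Definition 5.5], since the influence of distant patches is exactly zero.

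**Definition 2.2** (Induced model and cut-off). The *induced model with patch size $W$* consists of i.i.d. copies of $Z|_{B_W}$. Its *patch moments* are

$$
T^{(n)}_X(s_1,\dots,s_n)=\mathbb E\prod_{i=1}^nY_X[s_i],\qquad s_1,\dots,s_n\in B_W .
$$

The *cut-off at $X$* is the least $n$ such that every signal with the same patch moments as $X$, up to order $n$, is a translate of $X$.

Translates of $X$ give the same law of $Y_X$, so this ambiguity is unavoidable. The induced models of [1] are the case $W=L$. There, $\Omega$ is the stationary renewal process with geometric gaps when $d=1$, and the hard-core Gibbs measure when $d=2$.

### 2.2. Method of moments

Let $\Gamma\cong\mathbb Z^{2d}$ be the group of triples $s=(s_1,s_2,s_3)\in(\mathbb Z^d)^3$ modulo common translations. Put $\operatorname{diam}s=\max_{i,j}\|s_i-s_j\|_\infty$, which is subadditive. Define two functions on $\Gamma$ by

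$$
A_X(s)=\sum_t\prod_{i=1}^3X[s_i+t],\qquad m(u)=\mathbb P(u_1,u_2,u_3\in\Omega).
$$

Both are symmetric in the three entries, and $A_X(s)=0$ when $\operatorname{diam}s\ge L$. Expanding (1) gives

$$
T_X^{(3)}=m*A_X, \tag{2}
$$

where $*$ is convolution on $\Gamma$. A patch of size $W$ reveals this function exactly on $\{\operatorname{diam}s\le W-1\}$. We write $\check X[s]=X[(L-1,\dots,L-1)-s]$ for the *flip* of $X$.

**Lemma 2.3** (Basic facts on moments).

1. $A_X$ determines $X$ up to translation.
2. For every placement, $X$ and $\check X$ have the same moments of orders one and two.
3. If $d=2$ and the placement is finitely dependent, then there is a patch size, depending on the placement, for which the cut-off is at most three at every signal.

### 2.3. Sample complexity

Let $N=N(\sigma)$ be the number of patches in the induced model, or the number of observed pixels in MTD. Put $\operatorname{dist}(X,X')=\min_t\|X-X'[\,\cdot-t]\|_2$. We say that $N$ samples *suffice* if every ball $\mathcal K\subset\mathbb R^{B_L}$ admits an estimator $\widehat X$ such that

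$$
\sup_{X\in\mathcal K}\mathbb P\big(\operatorname{dist}(\widehat X,X)>\eta\big)\xrightarrow[\sigma\to\infty]{}0\qquad\text{for all }\eta>0 .
$$

The next lemma is standard [2, 4, 6]. We include its proof for completeness.

**Lemma 2.4** (From moments to samples).

1. Suppose that, for some patch size, the cut-off is at most three at every signal. Then $N=\omega(\sigma^6)$ suffices in that induced model. If the placement is short-range, $N=\omega(\sigma^6)$ also suffices in MTD.
2. Suppose that $X$ and $X'$ have the same patch moments up to order $n-1$, where $n\ge2$. Then, for $\sigma\ge1$, every test between them in the induced model has total error at least $\frac12\exp(-CN\sigma^{-2n})$, with $C$ independent of $N$ and $\sigma$. If they are not translates, recovery therefore requires $N=\omega(\sigma^{2n})$.

## 3. The one-dimensional MTD model: When patches are enough

Let $d=1$. For $\ell\ge L$, let $p_\ell$ be the probability that the next point of $\Omega$ is $\ell$, given $0\in\Omega$. The *set of spacings* is $\mathcal S=\{\ell:p_\ell>0\}$. Successive spacings need not be independent.

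**Theorem 3.1** (Identification of every signal). The third patch moment determines every signal up to translation in each of the following cases:

1. $W=L$, and $\mathcal S$ has at least three elements or contains some $\ell\ge 2L-1$;
2. $W=3L$, and almost surely $\Omega$ is not an arithmetic progression.

A three-point correlation is in general not a positive definite kernel. The proof shows that in one dimension it is positive semidefinite on the range seen by a length-$L$ patch. There, $m$ coincides with a mixture of the kernels of periodic placements.

The geometric model of [1, Assumption 3.1] has $p_\ell=\lambda(1-\lambda)^{\ell-L}$ for all $\ell\geq L$. Theorem 3.1(1), Lemma 2.3(2) and Lemma 2.4 give the following.

**Corollary 3.2** (Conjecture 7.1 of [1]). Consider the induced model of [1] with any $L\ge2$ and $\lambda\in(0,1)$. The cut-off is at most three at every signal. It equals three whenever $\check X$ is not a translate of $X$, and hence at a generic signal. A number $N$ of patches suffices if and only if $N=\omega(\sigma^6)$.

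Three spacings cannot be replaced by two.

**Theorem 3.3** (Two spacings). Let $L\ge4$, and let

$$
X=(1,0,1,\dots,1),\qquad X'=(1,\dots,1,0,1).
$$

If $\mathcal S\subseteq\{L,L+1\}$, then $X$ and $X'$ have the same law of length-$L$ patches, although they are not translates.

For instance, take i.i.d. spacings that are uniform on $\{L,L+1\}$. This placement is driven by a finite, irreducible and aperiodic Markov chain, so it mixes exponentially. No number of independent length-$L$ patches separates $X$ from $X'$. Yet $\omega(\sigma^6)$ samples suffice in MTD, by Theorem 3.1(2) and Lemma 2.4.

## 4. The two-dimensional MTD model: When patches lose information

Let $d=2$. Both counterexamples start from the $3\times3$ binary images $b$ and $b'=\check b$, whose supports are

$$
\Delta=\{(0,1),(1,2),(2,0)\},\qquad \Delta'=\{(1,0),(2,1),(0,2)\}.
$$

These images are not translates of each other.

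### 4.1. Two images with the same patch law

**Theorem 4.1** (A non-identifiable induced model). For $L=3$ there is a finitely dependent placement under which $b$ and $b'$ have the same law of $3\times3$ patches. Under this placement, $\omega(\sigma^6)$ samples suffice in MTD.

The copies are placed in rings of six. Copies on the lattice $3\mathbb Z^2$ span a subcomplex of a triangular lattice, and the proof shows that the difference between the two patch laws is proportional to its Euler characteristic. For a ring, this is zero.

### 4.2. A polynomial loss at every patch size

The placement in Theorem 4.1 is rigid, and larger patches resolve the ambiguity. In one dimension, either full support or a patch of length $3L$ would rule out such an example. In two dimensions, even both together fail to restore the rate $\sigma^6$.

Let $L=6$, and replace each pixel of $b$ and $b'$ by a signed $2\times2$ block:

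$$
X[2s+e]=(-1)^{e^{(1)}+e^{(2)}}\,b[s],\qquad X'[2s+e]=(-1)^{e^{(1)}+e^{(2)}}\,b'[s], \tag{3}
$$

for $s\in B_3$ and $e=(e^{(1)},e^{(2)})\in B_2$. Then $X'=\check X$. The two supports differ and each meets all four sides of $B_6$, so $X$ and $X'$ are not translates.

**Theorem 4.2** (Failure of the converse reduction). For every $W$ there is a finitely dependent placement with full support such that the following hold.

1. The images (3) have the same $W\times W$ patch moments up to order three. Hence recovery in the induced model with patch size $W$ requires $N=\omega(\sigma^8)$.
2. In MTD, $N=\omega(\sigma^6)$ suffices.

The placements in Theorems 4.1 and 4.2 are finite-range functions of i.i.d. variables. Patches taken far enough apart are therefore exactly i.i.d. In particular, the lower bounds apply to the subsampling estimators of [1, Theorem 6.3(i)].

### 4.3. Where three moments still suffice

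**Proposition 4.3** (Generic images and the hard-core model). Let $d=2$ and $W=L$.

1. For every short-range placement, the cut-off at a generic image is three.
2. For the hard-core Gibbs measure with activity $\lambda\le 1/(13L^2)$, the cut-off is at most three at every image.

Part (1) covers the whole range of activities considered in [1], where correlations decay exponentially [17].

## 5. Discussion and outlook

### 5.1. Tightness of the reduction

In one dimension, the induced model attains the rate $\sigma^6$ under an explicit condition on the spacings, and patches of length $3L$ attain it for all almost surely non-periodic placements. In two dimensions, a guarantee for all images must use more than mixing and full support. Otherwise the patch size must depend on the placement, as in Lemma 2.3(3). This applies to any method that relies only on the law of a single patch, such as likelihoods that treat patches as independent.

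### 5.2. Open questions

The placement in Theorem 4.2 depends on $W$, and the exponent $8$ is only a lower bound. We do not know whether arbitrarily large exponents can be forced for every ratio $W/L$. We also do not know whether Proposition 4.3(2) holds at every activity.

## Appendix A. Proofs

### A.1. Proof of Lemma 2.3

**Part (1).** Let $X\ne0$, and let $t_-$ and $t_+$ be the lexicographically first and last points of its support. Then $h=t_+-t_-$ is the lexicographically largest vector with $A_X(0,h,\cdot)\not\equiv0$, and

$$
A_X(0,h,s)=c\,X[t_-+s],\qquad c=X[t_-]X[t_+]\neq0 .
$$

Since $A_X(0,h,0)A_X(0,h,h)=c^3$, the function $A_X$ determines $c$, and hence $X[t_-+\cdot]$. This also shows that $A_X=0$ only if $X=0$.

**Part (2).** Put $k(u)=\mathbb P(0,u\in\Omega)$ and $r_X(t)=\sum_sX[s]X[s+t]$. Then

$$
T_X^{(1)}=\rho\sum_sX[s],\qquad T^{(2)}_X(0,t)=(k*r_X)(t). \tag{4}
$$

The flip preserves both the sum of the entries and $r_X$.

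**Part (3).** Let $\kappa(u)$ be the joint cumulant of the three indicators $\mathbf 1\{u_i\in\Omega\}$. By multilinearity, the third cumulant function of $Y_X$ is $\kappa*A_X$.

A joint cumulant vanishes when its arguments split into two independent groups, so $\kappa$ has finite support in $\Gamma$. Moreover, $\kappa(0)=\rho(1-\rho)(1-2\rho)\ne0$, because $\rho\le L^{-2}<1/2$.

For $W$ large, the patch moments up to order three therefore determine the whole function $\kappa*A_X$. Finitely supported functions on $\mathbb Z^4$ form an integral domain under convolution. So $\kappa*A_X$ determines $A_X$, and part (1) applies. ∎

### A.2. Proof of Lemma 2.4

**Part (1).** Given $\Omega$, the statistics

$$
Z[s_1],\qquad Z[s_1]Z[s_2]-\sigma^2\mathbf 1_{s_1=s_2},\qquad Z[s_1]Z[s_2]Z[s_3]-\sigma^2\sum_{i}Z[s_i]\,\mathbf 1_{s_j=s_k}
$$

have means $\prod_i Y_X[s_i]$. In the last sum, $\{i,j,k\}=\{1,2,3\}$. For $\sigma\ge1$ their variances are $O(\sigma^6)$, uniformly on $\mathcal K$. Averaging over $N$ independent patches estimates the patch moments with mean squared error $O(\sigma^6/N)$.

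In MTD, average instead over the translates of $B_W$ inside the observed box. Given $\Omega$, disjoint translates are independent, so the conditional variance is $O(\sigma^6/N)$. The conditional mean has variance $O(1/N)$ by the short-range property.

Let $\widehat X\in\mathcal K$ be a signal whose moments are closest to these estimates. The moments are continuous in $X$. By compactness, their distance is bounded below on pairs in $\mathcal K$ with $\operatorname{dist}\ge\eta$. Chebyshev's inequality completes the proof.

**Part (2).** Let $U$ and $U'$ be the two noiseless patches, minus their common mean. Both have norm at most some constant $B$. Let $\phi$ and $\phi'$ be the densities of the corresponding noisy patches relative to $\gamma=\mathcal N(0,\sigma^2I)$, so that

$$
\phi(z)=\mathbb E\exp\big((\langle z,U\rangle-\|U\|^2/2)/\sigma^2\big).
$$

Jensen's inequality gives $\phi'\ge e^{-B^2/2}$. For independent $U$ and $U'$ we have $\int\phi\phi'\,d\gamma=\mathbb Ee^{\langle U,U'\rangle/\sigma^2}$, and similarly for $\int\phi^2d\gamma$ and $\int\phi'^2d\gamma$. Expanding the exponentials,

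$$
\int(\phi-\phi')^2d\gamma=\sum_{j\ge n}\frac{\|\mathbb EU^{\otimes j}-\mathbb EU'^{\otimes j}\|^2}{j!\,\sigma^{2j}}\le4e^{B^2}\sigma^{-2n}.
$$

Thus the $\chi^2$ divergence of one patch is at most $C\sigma^{-2n}$, and the Kullback–Leibler divergence $\mathrm{KL}$ of $N$ patches is at most $CN\sigma^{-2n}$. Every test has total error at least $\frac12e^{-\mathrm{KL}}$ [16, Chapter 2]. ∎

### A.3. Proof of Theorem 3.1

Let $X$ and $X'$ have the same third patch moment, and put $f=A_X-A_{X'}$. This function is symmetric and supported on $\{\operatorname{diam}\le L-1\}$. By (2),

$$
(m*f)(s)=0\qquad\text{whenever }\operatorname{diam}s\le W-1. \tag{5}
$$

By Lemma 2.3(1), it is enough to prove that $f=0$. Step 1 shows that the periodizations of $f$ vanish. Steps 2 and 3 deduce the two cases of the theorem.

**Step 1: Positivity.** Let $\ell_0=\min\mathcal S\ge L$, and define

$$
\bar m=\rho\sum_{\ell\in\mathcal S}p_\ell\,\mathbf 1_{\ell\Gamma}.
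$$

Here $\ell\Gamma$ is the subgroup of triples whose entries are congruent modulo $\ell$. We claim that

$$
m(u)=\bar m(u)\qquad\text{if }\operatorname{diam}u<2\ell_0. \tag{6}
$$

At $u=0$ both sides equal $\rho$. If $u$ has three distinct entries, both sides vanish. Suppose that $u$ has two distinct entries, at distance $j<2\ell_0$. Two points of $\Omega$ at this distance are consecutive, so $m(u)=\rho p_j$. The only possible divisor of $j$ in $\mathcal S$ is $j$ itself, so $\bar m(u)=\rho p_j$ as well. This proves (6).

The difference of two points of $\operatorname{supp}f$ has diameter at most $2L-2<2\ell_0$. Hence (5) and (6) give

$$
0=\sum_{s,s'}f(s)f(s')\,m(s-s')=\rho\sum_{\ell\in\mathcal S}p_\ell\sum_{Q\in\Gamma/\ell\Gamma}\Big(\sum_{s\in Q}f(s)\Big)^2 .
$$

Therefore

$$
\sum_{s\in Q}f(s)=0\qquad\text{for every }\ell\in\mathcal S\text{ and every coset }Q\text{ of }\ell\Gamma. \tag{7}
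$$

**Step 2: Case (1).** If some $\ell\in\mathcal S$ is at least $2L-1$, each coset contains at most one point of $\operatorname{supp}f$, so $f=0$. Assume now that $|\mathcal S|\ge3$. We treat triples according to their number of distinct entries.

*Three distinct entries.* Put $F(p,q)=f(0,p,p+q)$ for $p,q\ge1$, and $F(p,q)=0$ otherwise. Then $F(p,q)=0$ whenever $p+q\ge L$.

Let $p,q,r\ge1$ satisfy $p+q+r=\ell\in\mathcal S$. The coset of $(0,p,p+q)$ has exactly three elements of diameter less than $\ell$, namely

$$
(0,p,p+q),\qquad(\ell,p,p+q),\qquad(\ell,\ell+p,p+q).
$$

By (7) and the symmetry of $f$,

$$
F(p,q)+F(q,r)+F(r,p)=0. \tag{8}
$$

This identity holds for all integers $p,q,r$ with sum $\ell$. Indeed, if $p\le0$, then the first and third terms vanish by definition, and the second vanishes because $q+r\ge\ell\ge L$. The cases $q\le0$ and $r\le0$ are the same.

Let $\Phi(y,z)=\sum F(p,q)y^pz^q$. Multiplying (8) by $z_1^pz_2^qz_3^r$ and summing gives

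$$
z_1^\ell\,\Phi\Big(\frac{z_2}{z_1},\frac{z_3}{z_1}\Big)+z_2^\ell\,\Phi\Big(\frac{z_3}{z_2},\frac{z_1}{z_2}\Big)+z_3^\ell\,\Phi\Big(\frac{z_1}{z_3},\frac{z_2}{z_3}\Big)=0 .
$$

Take three distinct values $\ell_1,\ell_2,\ell_3\in\mathcal S$. The determinant $\det(z_j^{\ell_i})_{i,j}$ is a signed sum of six distinct monomials, so it is a nonzero polynomial. Hence $\Phi=0$.

*Two distinct entries.* Put $F_1(q)=f(0,0,q)$ and $F_2(q)=f(0,q,q)$ for $q\ge1$, and let both be zero otherwise. For $1\le q<\ell$, the coset of $(0,0,q)$ has two elements of diameter less than $\ell$, namely $(0,0,q)$ and $(\ell,\ell,q)$. Thus

$$
F_1(q)+F_2(\ell-q)=0 .
$$

For all other integers $q$, both terms vanish. The generating polynomials of $F_1$ and $F_2$ therefore satisfy $\Phi_1(z)+z^\ell\Phi_2(1/z)=0$. Two values of $\ell$ force $\Phi_1=\Phi_2=0$.

*One distinct entry.* Applying (7) to $Q=\ell\Gamma$ gives $f(0)=0$. Hence $f=0$.

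**Step 3: Case (2).** By (7), $\bar m*f=0$ on all of $\Gamma$. At $u^*=(0,\ell_0,2\ell_0)$ we have $\bar m(u^*)=\rho p_{\ell_0}$, so

$$
\bar m(u^*)-m(u^*)=\mathbb P(0,\ell_0\in\Omega,\ 2\ell_0\notin\Omega)=:\zeta .
$$

By stationarity, $\zeta$ also equals $\mathbb P(0,\ell_0\in\Omega,\ -\ell_0\notin\Omega)$. If $\zeta=0$, then almost surely every spacing $\ell_0$ is preceded and followed by another one. The set $\Omega$ would then be an arithmetic progression with positive probability. Hence $\zeta>0$.

Suppose that $f\ne0$, and let $\delta\le L-1$ be the largest diameter in its support. By (7), two points of the support differ by a nonzero element of $\ell_0\Gamma$. Therefore $\delta<\ell_0\le2\delta$.

By symmetry, there is $v=(\delta,j,0)$ with $0\le j\le\delta$ and $f(v)\ne0$. Put

$$
s=u^*+v=(\delta,\ \ell_0+j,\ 2\ell_0).
$$

The entries of $s$ are strictly increasing, and $\operatorname{diam}s=2\ell_0-\delta\le3\delta\le W-1$.

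Consider any decomposition $s=u+v'$ with $m(u)\ne\bar m(u)$ and $f(v')\ne0$. By (6), $\operatorname{diam}u\ge2\ell_0$. Choose indices $i,i'$ with $u_{i'}-u_i=\operatorname{diam}u$. Then

$$
s_{i'}-s_i\ge\operatorname{diam}u-\operatorname{diam}v'\ge2\ell_0-\delta=\operatorname{diam}s .
$$

Equality must hold throughout. It follows that $(i,i')=(1,3)$, that $u_3-u_1=2\ell_0$, and that $v_1'-v_3'=\delta$.

Choose representatives with $u_1=0$ and $v'_3=0$. Then $0\le v_2'\le\delta$, so $u_2=\ell_0+j-v_2'$ lies strictly between $0$ and $2\ell_0$. At such a triple $u$, both $m$ and $\bar m$ vanish unless $u=u^*$. Consequently,

$$
(m*f)(s)=((m-\bar m)*f)(s)=-\zeta f(v)\ne0,
$$

which contradicts (5). ∎

### A.4. Proof of Theorem 3.3

Let $0\le j<\ell$. With probability $\rho p_\ell$, the last point of $\Omega$ at or before $0$ is $-j$ and the next point is $\ell-j$. On this event, no other copy meets $B_L$. The noiseless patch is then the window starting at $j$ in the $\ell$-periodic extension of $X$, padded with $\ell-L$ zeros.

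The weights $\rho p_\ell$ do not depend on $j$. So the patch law depends only on the padded signals up to cyclic shift, for $\ell\in\mathcal S$.

For $\ell=L$, both cyclic words consist of ones and a single zero. For $\ell=L+1$, they are $1\,0\,1^{L-2}\,0$ and $1^{L-2}\,0\,1\,0$, which are cyclic shifts of each other. Finally, $X\ne X'$ for $L\ge4$ and both have nonzero end entries, so they are not translates. ∎

### A.5. Proof of Theorem 4.1

We first fix notation that is also used in Section A.6. For finite sets $U,C\subset\mathbb Z^2$, write

$$
N_C(U)=\#\{t:U+t\subset C\}.
$$

Mark the sites of $\mathbb Z^2$ by independent fair coins. Let $\mathcal C_D$ be the set of marked sites that have no other marked site within distance $D$. This set is stationary and finitely dependent, with intensity $\theta_D\in(0,1)$.

**Step 1: The placement.** Let

$$
\mathcal H=\{\pm(1,0),\ \pm(0,1),\ \pm(1,-1)\},\qquad \Omega=\mathcal C_{30}+3\mathcal H .
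$$

This is a finitely dependent placement. The assertion about MTD follows from Lemmas 2.3(3) and 2.4(1).

Put $S=\Delta+3\mathcal H$. The field $Y_b$ is the indicator of a union of translates of $S$, and a $3\times3$ patch meets at most one of them. Since $\mathcal H=-\mathcal H$, the same holds for $Y_{b'}$ with $(2,2)-S$ in place of $S$. For nonempty $U\subset B_3$ we obtain

$$
\mathbb P(Y_b=1\text{ on }U)=\theta_{30}N_S(U),\qquad \mathbb P(Y_{b'}=1\text{ on }U)=\theta_{30}N_S(-U).
$$

By inclusion–exclusion, it suffices to show that $N_S(U)=N_S(-U)$ for all such $U$.

**Step 2: Reduction to one count.** If $|U|\le2$, then $-U$ is a translate of $U$.

Let $|U|\ge3$. Every point $(i,j)\in S$ satisfies $j-i\equiv1\pmod 3$. So both counts vanish unless $j-i$ is constant modulo $3$ on $U$. In that case $U$ is the diagonal of $B_3$, or $\Delta$, or $\Delta'$. The negative of the diagonal is a translate of the diagonal, and $-\Delta$ is a translate of $\Delta'$. It remains to prove that $N_S(\Delta)=N_S(\Delta')$.

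**Step 3: The Euler characteristic.** Each point with $j-i\equiv1\pmod3$ lies in $\Delta+3k$ for a unique index $k\in\mathbb Z^2$. It belongs to $S$ exactly when $k\in\mathcal H$. Modulo $3\mathbb Z^2$, three translates of $\Delta$ and three translates of $\Delta'$ consist of such points.

| Translate | Indices $k$ of its points |
|---|---|
| $\Delta$ | $(0,0)$ |
| $\Delta+(1,1)$ | $(0,0),(0,1),(1,0)$ |
| $\Delta+(2,2)$ | $(0,1),(1,1),(1,0)$ |
| $\Delta'+(1,0)$ | $(0,0),(1,0)$ |
| $\Delta'+(0,2)$ | $(0,0),(0,1)$ |
| $\Delta'+(2,1)$ | $(1,0),(0,1)$ |

Triangulate $\mathbb Z^2$ by edges in the directions $(1,0)$, $(0,1)$ and $(1,-1)$. Up to translation, the first three rows list the vertices and the two types of triangles. The last three rows list the three types of edges. Hence

$$
N_S(\Delta)-N_S(\Delta')=\#\text{vertices}-\#\text{edges}+\#\text{triangles}
$$

for the subcomplex spanned by $\mathcal H$. This subcomplex is a cycle of length six, so the right-hand side is $6-6+0=0$. ∎

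### A.6. Proof of Theorem 4.2

Let $f=A_X-A_{X'}$ for the images (3). Steps 1 and 2 produce kernels that annihilate $f$. Steps 3 and 4 realize a combination of them as the three-point function of a placement, on an arbitrarily large range.

**Step 1: Lattice kernels.** Let $G=6\Gamma$. Let $G_i\subset G$ be the subgroup of triples whose $i$-th entry lies in $6\mathbb Z^2$ and whose other two entries are zero. We claim that

$$
\mathbf 1_{G_i}*f=0\quad(i=1,2,3),\qquad \mathbf 1_G*f=0. \tag{9}
$$

Let $a[e]=(-1)^{e^{(1)}+e^{(2)}}$ on $B_2$. Then $X=a*\mathbf 1_{2\Delta}$ and $X'=a*\mathbf 1_{2\Delta'}$. Since $A_{x*y}=A_x*A_y$ for finitely supported $x$ and $y$,

$$
f=A_a*f_0,\qquad f_0=A_{\mathbf 1_{2\Delta}}-A_{\mathbf 1_{2\Delta'}} .
$$

On triples with a repeated entry, the two terms of $f_0$ reduce to the autocorrelation, which is flip-invariant. So $f_0$ vanishes there.

On the remaining triples, $f_0$ is a sum over the six orderings $(P_1,P_2,P_3)$ of $2\Delta$. Each ordering contributes a mass $+1$ at $(P_1,P_2,P_3)$ and a mass $-1$ at

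$$
(-P_2,-P_1,-P_3)=(P_1,\ P_2,\ P_1+P_2-P_3)\qquad\text{in }\Gamma .
$$

The third entries of these two triples differ by $P_1+P_2+P_3-3P_3=(6,6)-3P_3$. This lies in $6\mathbb Z^2$, because $P_3\in2\mathbb Z^2$. So the two masses lie in the same coset of $G_3$, and $\mathbf 1_{G_3}*f_0=0$. Claim (9) follows by symmetry, and because $G$ is a union of cosets of $G_3$.

**Step 2: Kernels that are positive on all admissible sets.** For $v=(v^{(1)},v^{(2)})\in\mathbb Z^2$, put

$$
w(v)=\mathbf 1\{|v^{(1)}|\ge6\}+\mathbf 1\{|v^{(2)}|\ge6\}.
$$

Then $w(v)\ge1$ if $\|v\|_\infty\geq 6$, and $w(v)=0$ otherwise. With $\{i,j,k\}=\{1,2,3\}$, define

$$
n_2(u)=\sum_{i=1}^3\mathbf 1\{u_j=u_k\}\,w(u_i-u_j),\qquad n_3(u)=w(u_1-u_2)\,w(u_1-u_3)\,w(u_2-u_3).
$$

We claim that

$$
n_2*f=n_3*f=0. \tag{10}
$$

All rows and columns of $X$ and $X'$ sum to zero. Hence $f$ sums to zero when one entry of the triple runs along a horizontal or vertical line. It follows that $f$ is annihilated by any kernel that does not depend on one of the two coordinates of some entry $u_i$.

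Expanding $w$ writes $n_2$ as a sum of six such kernels. It writes $n_3$ as a sum of eight products of three indicators. In each product, two of the indicators test the same coordinate, and they share an entry $u_i$. The product does not depend on the other coordinate of $u_i$. This proves (10).

Let $p=3/4$, let $K$ be a large integer, and put $t_j=p^jK^2$. For a number $\alpha\ge0$ to be chosen, define

$$
\tau=t_3\mathbf 1_G+(t_2-t_3)\sum_{i=1}^3\mathbf 1_{G_i}+\alpha\,n_2+n_3 .
$$

By (9) and (10), $\tau*f=0$.

The value $\tau(u)$ depends only on the set $U=\{u_1,u_2,u_3\}$ up to translation, and it is zero unless $U$ is admissible. Let $\iota(U)=1$ if $U$ lies in a coset of $6\mathbb Z^2$, and $\iota(U)=0$ otherwise. Then

$$
\tau(U)=\begin{cases}
3t_2-2t_3=\tfrac{27}{32}K^2,&|U|=1,\\[2pt]
t_2\,\iota(U)+\alpha\,w(v-v'),&U=\{v,v'\},\ v\neq v',\\[2pt]
t_3\,\iota(U)+n_3(U),&|U|=3 .
\end{cases} \tag{11}
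$$

**Step 3: A family of placements.** Put $R=W+6$, assume that $6K>R$, and put

$$
D=6K+R,\qquad c=\theta_{3D}/K^3 .
$$

Let $\mu$ be a nonnegative measure on the admissible subsets of $B_{6K}$, with total mass at most $K^3$. We build $\Omega$ from two parts.

- *Clusters.* At each point of $\mathcal C_{3D}$, place an independent random subset of $B_{6K}$, translated to that point. Its law is $\mu/K^3$, with the remaining mass on the empty set.
- *Background.* Use a second, independent field of marks, in which each site is marked with probability $c$. Keep a marked site if there is no other such mark within distance $5$, and no point of $\mathcal C_{3D}$ within distance $D$.

Each cluster is at distance more than $R$ from the other clusters and from the background. So $\Omega$ is admissible. It is a translation-equivariant, finite-range function of i.i.d. variables, and hence stationary and finitely dependent.

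It also has full support. Fix a box and an admissible subset of it. With positive probability, the first field has no mark within distance $D$ of the box, and the marks of the second field within distance $5$ of the box are exactly that subset. On this event, $\Omega$ restricts to the given subset.

A set $U$ of diameter at most $R$ is contained in $\Omega$ only if it is contained in the background or in a single cluster. Thus, for nonempty $U$,

$$
\frac{\mathbb P(U\subset\Omega)}{c}=g(U)+\sum_C\mu(C)\,N_C(U). \tag{12}
$$

Here $c\,g(U)$ is the probability that $U$ lies in the background. The function $g$ does not depend on $\mu$, takes values in $[0,1]$, and vanishes on sets that are not admissible.

**Step 4: Choice of the cluster weights.** Let $\mathcal U$ be the family of translation classes of admissible sets with one, two or three points and diameter at most $R$. This family is finite and does not depend on $K$. We choose $\mu$ so that (12) equals $\tau(U)$ on $\mathcal U$. Constants in $O(\cdot)$ depend only on $R$.

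Start with $\mu$ equal to the law of the random subset of $\{6t:t\in B_K\}$ that keeps each point independently with probability $p$. This has total mass one, and

$$
\sum_C\mu(C)N_C(U)=\iota(U)\,p^{|U|}\big(K^2-O(K)\big)\le\iota(U)\,p^{|U|}K^2 .
$$

Call the difference between $\tau(U)$ and the right-hand side of (12) the *deficit* of $U$. Adding weight to a translate of $U$ inside $B_{6K}$ lowers the deficit of $U$ by that weight. It does not affect any other class with at least $|U|$ points. We remove the deficits in decreasing order of size.

*Three points.* We have $n_3(U)\ge1\ge g(U)$. By (11), each deficit is nonnegative and $O(K)$. Add these weights to $\mu$. This changes (12) by $O(K)$ on smaller sets.

*Two points.* Since $1\le w\le2$ on admissible pairs, we can choose $\alpha=O(K)$ so that each deficit is nonnegative and $O(K)$. Add these weights to $\mu$.

*One point.* The right-hand side of (12) is now $pK^2+O(K)$. The deficit is therefore

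$$
\big(3p^2-2p^3-p\big)K^2+O(K)=\tfrac{3}{32}K^2+O(K),
$$

which is positive for large $K$. Add this weight to a one-point set.

The total mass of $\mu$ is $O(K^2)$, so it is at most $K^3$ for large $K$.

The last deficit is positive because $p-3p^2+2p^3<0$. This polynomial is the mean Euler characteristic per site of percolation on the triangular lattice [15], which links the construction to Section A.5.

**Step 5: Conclusion.** We have obtained $m(u)=c\,\tau(u)$ whenever $\operatorname{diam}u\le R$. If $\operatorname{diam}s\le W-1$, then $(m*f)(s)$ involves only triples $u$ with $\operatorname{diam}u\le W+4\le R$. Hence

$$
T_X^{(3)}(s)-T_{X'}^{(3)}(s)=c\,(\tau*f)(s)=0 .
$$

The first two moments agree by Lemma 2.3(2), since $X'=\check X$. Lemma 2.4(2) with $n=4$ proves part (1). Lemmas 2.3(3) and 2.4(1) prove part (2). ∎

### A.7. Proof of Proposition 4.3

**Part (1).** Let $X^2$ be the entrywise square of $X$, and put $\tilde r_X(t)=\sum_sX[s]^2X[s+t]$. Since copies do not overlap, $Y_X^2=Y_{X^2}$. With $k$ as in (4), this gives $T_X^{(3)}(0,0,t)=(k*\tilde r_X)(t)$. Both $r_X$ and $\tilde r_X$ are supported on $\{\|t\|_\infty\le L-1\}$, and the patch reveals $k*r_X$ and $k*\tilde r_X$ on this set.

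The field $\mathbf 1_\Omega$ has a continuous spectral density $\psi\ge0$ with integral $\rho(1-\rho)>0$. For a finitely supported $h\ne0$,

$$
\sum_{t,t'}h(t)h(t')k(t-t')\ge\operatorname{Var}\Big(\sum_th(t)\mathbf 1_\Omega(t)\Big)=\int|\widehat h|^2\psi>0 .
$$

So the patch moments determine $r_X$ and $\tilde r_X$.

Let $P$ and $Q$ be the polynomials in $z=(z_1,z_2)$ with coefficient arrays $X$ and $X^2$. We have determined $P(z)P(1/z)$ and $Q(z)P(1/z)$, and hence $Q/P$.

Suppose that $P$ has degree $L-1$ in each variable and is coprime to $Q$. Let $X'$ have the same patch moments, with polynomials $P'$ and $Q'$. Then $QP'=Q'P$, so $P$ divides $P'$. By the degree condition, $P'=\beta P$ for a scalar $\beta\neq0$, and so $Q'=\beta^2Q$. This forces $\beta=1$.

These conditions hold generically. Pairs of forms of bidegree $(L-1,L-1)$ with a common factor form a Zariski closed set. The image with $P=1+2(z_1z_2)^{L-1}$ and $Q=1+4(z_1z_2)^{L-1}$ gives a pair outside that set. Finally, the cut-off at a generic image is at least three by Lemma 2.3(2).

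**Part (2).** Under a hard-core Gibbs measure, a site is occupied with conditional probability at most $\lambda/(1+\lambda)\le\lambda$, given all other sites [8]. Thus $m(u)\le\rho\lambda^{j-1}$ when $u$ has $j$ distinct entries.

Suppose that $f=A_X-A_{X'}$ is nonzero, and choose $s$ that maximizes $|f(s)|$. Consider the triples $u$ with $f(s-u)\ne0$. At most $3(2L-1)^2\le12L^2$ of them have two distinct entries. Their total number is at most the number of classes of diameter at most $L-1$, which is $(L^3-(L-1)^3)^2\le9L^4$. Therefore

$$
|(m*f)(s)|\ge\rho\,|f(s)|\,\big(1-12\lambda L^2-9\lambda^2L^4\big)\ge\tfrac{4}{169}\,\rho\,|f(s)|>0 .
$$

Since $\operatorname{diam}s\le L-1$, the third patch moments of $X$ and $X'$ differ. So equal patch moments imply $A_X=A_{X'}$, and Lemma 2.3(1) completes the proof. ∎
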